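# $HCS$: Active Learning over Hypergraphs at the Cost of a Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time active learning algorithm, $HCS$, that recovers the cut of a labeled hypergraph. The cost of the earlier algorithm $HS^2$ [1] grows with the size of the cut. The cost of $HCS$ is governed by the certificate size $\tau$, the fewest labels that show every cut hyperedge to be cut. Apart from random seeding, it uses $O(r\tau+\Gamma)$ queries, where $r$ bounds the hyperedge size and $\Gamma\le\frac12\tau\log n$ is a multiscale packing number of the cut. Both terms are necessary. Already for $r=3$, there are instances where $HCS$ uses $O(\log n)$ queries and $HS^2$ needs $\Omega(n)$. We also show that no algorithm attains the bound stated for $HS^2$ in its full generality, and we prove a corrected form. Finally, for fixed hyperedge size, number of classes and balancedness, a variant of $HCS$ is optimal up to a constant factor on every hypergraph, among algorithms that never report a false cut hyperedge.

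## 1 Introduction

When labels are costly, a learner can save effort by choosing which ones to request. If the data points are the nodes of a known graph, a natural goal is to recover the class boundaries exactly from few labels.

Afshani et al. [2] solved this problem for balanced labelings with $O(b\log(2n/b))$ queries, where $b$ is the size of the boundary. The $S^2$ algorithm of Dasarathy, Nowak and Zhu [3] repeatedly bisects a shortest path between differently labeled nodes, and it pays less when the cut edges are clustered. It was extended to weighted graphs in [4]. Later work obtains exact recovery under convexity assumptions [5, 6], or selects a fixed batch of labels to control the prediction error [7].

Hypergraphs describe relations among more than two points. The closest work to ours is that of Chien, Zhou and Li [1], who extended $S^2$ to hypergraphs. Their main theorem (Theorem 3.5 of the arXiv version) states that their algorithm $HS^2$ recovers the cut with probability $1-\delta$ from

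$$\mathcal Q^*=\frac{\log(1/(\beta\delta))}{\log(1/(1-\beta))}+m\Big\lceil\log\frac n\kappa\Big\rceil+b\,(\lceil\log\kappa\rceil+1)\tag{1}$$

queries. Here $b$ is the smaller of the number of cut hyperedges and the number of boundary nodes, and the other parameters are recalled below. We know of no later improvement for general labelings.

The parameter $b$ can greatly overstate the difficulty, since one pair of labels may show many hyperedges to be cut. We exploit this with an algorithm called hypergraph certificate search ($HCS$), and obtain three results. First, we replace $b$ by the certificate size times the hyperedge size, and we replace $m$ and $\kappa$ by one packing parameter. The resulting bound is tight and can be exponentially smaller than the actual cost of $HS^2$. Second, we show that (1) is false in general, for every algorithm, by a factor of order $\log n$. We prove a corrected bound, which also sharpens both search terms of (1) in the case covered by the proof in [1]. Third, we reduce cut recovery to online prediction. This determines the best query complexity on a *fixed* hypergraph, a notion of optimality raised for graphs in [3].

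Section 2 sets up the problem. Section 3 treats pointwise queries and Section 4 treats noiseless pairwise queries. All proofs are in the supplement.

## 2 Problem formulations

Let $G=(V,E)$ be a known hypergraph on $n$ nodes, and let $f:V\to[k]$ be an unknown labeling. The *cut set* $C$ consists of the hyperedges on which $f$ is not constant. We assume $C\neq\emptyset$ and write

$$\partial C=\bigcup_{e\in C}e,\qquad b=\min\{|C|,|\partial C|\},\qquad r=\max_{e\in C}|e|.$$

The connected components $V_1,\dots,V_T$ of $G-C$ are simply called *components*. The *balancedness* is $\beta=\min_{p\in[T]}|V_p|/n$. For $p\neq q$, let $C_{pq}$ be the set of cut hyperedges meeting both $V_p$ and $V_q$. The nonempty $C_{pq}$ are the *cut components*, and $m$ is the number of pairs $\{p,q\}$ for which $C_{pq}$ is nonempty.

A *path* of length $\ell$ consists of distinct nodes $v_0,\dots,v_\ell$ and hyperedges $e_i\supseteq\{v_{i-1},v_i\}$. We write $d$ for the shortest-path distance in $G-C$, which is infinite between components. The distance between two node sets is the minimum over pairs. Logarithms are to base 2.

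A pointwise query returns $f(v)$. A pairwise query tells whether $f(u)=f(v)$. Given a query budget, the learner must output $C$ with probability at least $1-\delta$, where $0<\delta<1$. Our bounds contain the seeding term

$$s=\left\lceil\frac{\log(T/\delta)}{\log(1/(1-\beta))}\right\rceil .$$

Since $T\le1/\beta$, this is at most the first term of (1), rounded up.

An algorithm is *sound* if its output is a subset of $C$ for every labeling and every outcome of its randomness. Our algorithms are sound. So are $S^2$ and $HS^2$, with the deleted hyperedges as their output.

## 3 $HCS$ with a pointwise oracle

A node set *exposes* a hyperedge if it contains two differently labeled nodes of that hyperedge. The algorithm keeps a set $L$ of labeled nodes. Let $G_L$ be $G$ without the hyperedges exposed by $L$. A *conflict path* is a path in $G_L$ between two differently labeled nodes of $L$.

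As in [1, 3], we sample at random when there is no conflict path, and otherwise work on a shortest one. We make two changes. The search along the path is cheap when it ends near an endpoint. Also, each search query earns a credit, which is spent on labeling entire cut hyperedges.

**Algorithm 1: $HCS$-point.** The input is $G$ and a budget. Set $L=\emptyset$ and $B=0$, and repeat the following.

1. If there is no conflict path, query a uniformly random node of $V$, add it to $L$, and start the next iteration.
2. Take a shortest conflict path $P=(v_0,e_1,v_1,\dots,e_\ell,v_\ell)$. Let $i=\mathrm{Search}(P)$, and add $v_{i-1},v_i$ to $L$. Increase $B$ by the number of queries that Search used.
3. If $|e_i\setminus L|\le B$, decrease $B$ by $|e_i\setminus L|$, query all nodes of $e_i\setminus L$, and add them to $L$.

When the next query would exceed the budget, return the hyperedges exposed by $L$.

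**Algorithm 2: Search.** For $i\in[\ell]$, put

$$\rho_i=\min\{i-1,\ell-i\},\qquad h_i=\lceil\log(\rho_i+1)\rceil,$$

$$w_i=\frac{2^{-h_i-1}}{(h_i+1)(h_i+2)},\qquad z_i=w_1+\dots+w_{i-1}+\frac{w_i}2 .$$

Start with $I=[0,1)$, and call $i$ a candidate if $z_i\in I$. While there are at least two candidates, split $I$ into two half-open halves and do the following.

1. If one half has no candidate, replace $I$ by the other half.
2. Otherwise query $v_c$, where $c$ is the last candidate in the left half. Keep the right half if $f(v_c)=f(v_0)$, and the left half if not.

Return the remaining candidate.

The algorithm needs none of the parameters of $f$, and its running time is polynomial in the size of $G$ and the budget. Its ingredients are classical. Search is the alphabetic code of Gilbert and Moore [8], with weights modeled on unbounded search [9]. Taking a whole hyperedge is the standard approximation rule for hitting set [10], and the credit is a rent-or-buy rule [11]. Our scale-by-scale analysis resembles that of greedy online Steiner trees [12].

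**Definition 3.1 (Certificate size).** A *certificate* is a node set that exposes all of $C$. Let $\tau$ be the least size of a certificate, and put $\sigma=\min\{(r-2)\tau,\,|\partial C|\}$.

**Definition 3.2 (Spread).** Let $N_j$ be the largest number of cut hyperedges at pairwise distance at least $2^j$. With $J=\lfloor\log n\rfloor$, the *spread* of $C$ is $\Gamma=\sum_{j=0}^{J-1}N_j$.

**Definition 3.3 (Clusteredness [1]).** For $e,e'$ in a common cut component, let

$$\Delta(e,e')=1+\max_{(p,q):\,e,e'\in C_{pq}}\Big(\max_{x\in e\cap V_p}d(x,e')+\max_{y\in e\cap V_q}d(y,e')\Big).$$

For $1\le\kappa\le n$, the cut set is *$\kappa$-clustered* if each cut component induces a strongly connected digraph under the arcs $e\to e'$ with $\Delta(e,e')\le\kappa$.

**Theorem 3.4.** $HCS$-point recovers $C$ with probability at least $1-\delta$ in each of the following cases.

(a) The budget is at least

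$$\mathcal Q_1=s+2\sigma+4\tau+\Gamma+2\tau\log(1+\Gamma/\tau).$$

(b) The cut set is $\kappa$-clustered and, for an absolute constant $c_0$, the budget is at least

$$\mathcal Q_2=c_0\Big(s+m\log\frac n{b\bar\kappa}+b\log(2\bar\kappa)\Big),\qquad \bar\kappa=\min\Big\{\eta\kappa,\frac nb\Big\}.$$

Here $\eta=1$ if every hyperedge meets at most two components, and $\eta=|\partial C|/b$ otherwise.

Part (a) is the main result. It assumes no clusteredness, and it gives $\mathcal Q_1\le s+2r\tau+4\Gamma$. Part (b) describes the same algorithm in the parameters of [1]. For graphs, the bound in (b) is essentially known from [2] and the remarks after Theorem 1 of [3].

### 3.1 Comparison with $HS^2$

**Proposition 3.5.** A sound algorithm makes at least $\tau$ queries whenever it outputs $C$. Moreover, $\tau\le\min\{|\partial C|,2|C|\}$ and $\Gamma\le\frac\tau2\log n$. If $C$ is $\kappa$-clustered, then

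$$\Gamma\le\frac\tau2\lceil\log\kappa\rceil+m\log\frac n\kappa+4|\partial C|.$$

Thus $\mathcal Q_1=O(\mathcal Q^*)$ whenever $r$ is bounded. Also $\mathcal Q_1\le s+2\tau(r+\log n)$. Apart from seeding, $HCS$ is therefore within a factor $2(r+\log n)$ of every sound algorithm on every single instance. $HS^2$ has no such guarantee.

**Proposition 3.6.** For every even $n\ge10$ there is a two-class instance with hyperedges of size at most 3 and $\mathcal Q_1=O(\log(n/\delta))$, on which $HS^2$ needs at least $n/2-3$ queries with probability at least $1-8/n$.

*Remark 3.1.* Part (a) also improves the bounds for graphs. Give label 1 to a star with $t^2$ leaves. Give label 2 to $t$ paths of length $t$ that share one endpoint, and join their other endpoints to the center of the star. Then $\tau=t+1$, every $N_j$ equals 1, and the least valid $\kappa$ is $2t+1$. For fixed $\delta$, the bounds of [1, 2, 3] are of order $t\log t$, while $\mathcal Q_1=O(t)$.

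*Remark 3.2.* The proof of (1) applies Lemma 6.2 of [1], which needs a deleted hyperedge of $C_{pq}$ to have labeled nodes in both $V_p$ and $V_q$. This holds if every hyperedge meets at most two components. In that case part (b) sharpens (1), up to the constant $c_0$: it replaces $n$ by $n/b$ and caps $\kappa$ at $n/b$. Otherwise a hyperedge may be deleted because of a different pair of components, and part (b) gives $O(\mathcal Q^*+b\log\eta)$. The next theorem shows that the extra term cannot be dropped.

### 3.2 Lower bounds

**Theorem 3.7.** Let $\delta=1/2$. In each item there is a hypergraph with a family of labelings having the stated parameters. The lower bound holds for every randomized algorithm, sound or not, that succeeds with probability $1/2$ on each member.

(i) For $r\ge8$ and $t\ge1$: $\beta=1/2$, $\tau\le2t+2$, $\Gamma=O(\log(rt))$, and $t(r-1)/6$ queries are needed.

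(ii) For $t\to\infty$: $r=2$, $\beta\ge1/3$, $\tau\le 2t$, $\mathcal Q_1\le(1+o(1))t^2$, and $t^2-1$ queries are needed.

(iii) For infinitely many $n$: $\kappa=3$, $\mathcal Q^*=O(b)$, $\eta=n^{\Theta(1)}$, and $\Omega(b\log n)$ queries are needed.

By (i), the product $r\tau$ is necessary. By (ii), the coefficient 1 of $\Gamma$ in $\mathcal Q_1$ is optimal. Item (iii), in which the number of classes grows with $n$, shows that no algorithm attains (1) in general, even up to a constant factor.

### 3.3 Optimality on a fixed hypergraph

Search can be replaced by any online node predictor. A *predictor* is a deterministic rule that guesses a labeling from the examples it has received. It has *mistake bound* $M$ on $f$ if it can be given at most $M$ successive examples $(v,f(v))$ on which its current guess is wrong.

The algorithm $HCS$-pred is Algorithm 1 with the following search. Take the current guess along $P$, and overwrite it with the true labels at the two ends. Choose consecutive nodes $v_{i-1},v_i$ with different values, and query both. If their true labels differ, return $i$. Otherwise one of them is an interior node that was guessed wrongly; give it to the predictor and repeat. The use of neighbors with opposite predictions comes from Nowak's analysis of generalized binary search [13]. We do not need his neighborliness assumption.

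**Theorem 3.8.** If the predictor has mistake bound $M$ on $f$, then $HCS$-pred recovers $C$ with probability at least $1-\delta$ from

$$s+4\min\{b,r\tau\}+4M$$

queries. For every distribution $\pi$ on labelings, there is a predictor with $M\le\log(1/\pi(f))$ for all $f$.

**Corollary 3.9.** Fix $k$, $r_0$ and $\beta_0>0$. Let $G$ be any hypergraph with hyperedges of size at most $r_0$. Let $\mathcal H$ be any nonempty family of labelings with $C\neq\emptyset$ and $\beta\ge\beta_0$. The least budget with which a sound algorithm succeeds with probability $1/2$ on every $f\in\mathcal H$ is

$$\Theta\Big(\max_{f\in\mathcal H}\tau(f)+\log|\mathcal H|\Big),$$

where the constants depend only on $k,r_0,\beta_0$.

General bounds for membership queries multiply a certificate-type parameter by $\log|\mathcal H|$ [14]. Here the two are added. The algorithm behind Corollary 3.9 takes time polynomial in $|\mathcal H|$, which may be exponential in $n$.

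## 4 $HCS$ with a pairwise oracle

As in [1], a node can be classified by comparing it with one representative of each class seen so far. Doing this for every query multiplies the cost by $k$. However, Algorithm 2 only asks whether a node agrees with $v_0$, which takes one comparison. The algorithm $HCS$-pair runs Search in this way and classifies only the nodes that enter $L$.

**Corollary 4.1.** With a noiseless pairwise oracle, $HCS$-pair recovers $C$ with probability at least $1-\delta$ from

$$O\big(\min\{k(s+\sigma+\tau)+\Gamma,\ k\mathcal Q_2\}\big)$$

queries.

In the first bound, the cost $\Gamma$ of locating the cut is not multiplied by $k$. We do not treat the noisy oracle of [1].

## References

[1] I. Chien, H. Zhou and P. Li. $HS^2$: Active learning over hypergraphs. arXiv:1811.11549; conference version in AISTATS, 2019.

[2] P. Afshani, E. Chiniforooshan, R. Dorrigiv, A. Farzan, M. Mirzazadeh, N. Simjour and H. Zarrabi-Zadeh. On the complexity of finding an unknown cut via vertex queries. COCOON, 2007.

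[3] G. Dasarathy, R. Nowak and X. Zhu. $S^2$: An efficient graph based active learning algorithm with application to nonparametric classification. COLT, 2015; arXiv:1506.08760.

[4] E. En Gad, A. Gadde, A. S. Avestimehr and A. Ortega. Active learning on weighted graphs using adaptive and non-adaptive approaches. arXiv:1605.05710.

[5] M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice. Exact recovery of clusters in finite metric spaces using oracle queries. COLT, 2021.

[6] M. Bressan, E. Esposito and M. Thiessen. Efficient algorithms for learning monophonic halfspaces in graphs. arXiv:2405.00853.

[7] J. John, S. Meierhans and M. Probst Gutenberg. An approximation algorithm for graph label selection. arXiv:2605.18623.

[8] E. N. Gilbert and E. F. Moore. Variable-length binary encodings. Bell System Technical Journal, 1959.

[9] J. L. Bentley and A. C. Yao. An almost optimal algorithm for unbounded searching. Information Processing Letters, 1976.

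[10] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. Journal of Algorithms, 1981.

[11] A. Karlin, M. Manasse, L. Rudolph and D. Sleator. Competitive snoopy caching. Algorithmica, 1988.

[12] M. Imase and B. Waxman. Dynamic Steiner tree problem. SIAM Journal on Discrete Mathematics, 1991.

[13] R. Nowak. The geometry of generalized binary search. IEEE Transactions on Information Theory, 2011.

[14] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 1988.

## 5 Supplementary material

### 5.1 Proof of Theorem 3.4

We let Algorithm 1 run without a budget and count its queries. A *run* is one execution of steps 2 and 3. It is *complete* if the test in step 3 succeeds. Queries in step 2 are *search queries*, and those in step 3 are *completion queries*.

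The first two lemmas hold for any search that returns an index $i$ with $f(v_{i-1})\ne f(v_i)$.

**Lemma 5.1.**

1. There are at most $b$ runs, and at most $\tau$ are complete.
2. The number of completion queries is at most $\sigma$, and at most the number of search queries.
3. The incomplete runs use at most $\sigma$ search queries in total.

*Proof.* The hyperedge found in a run is unexposed before the run and exposed after it. So each run exposes a new member of $C$ and adds a new node of $\partial C$ to $L$. This gives at most $b$ runs.

Fix a certificate $S$ of size $\tau$. At the start of a run, its hyperedge is exposed by $S$ but not by $L$, so it contains a node of $S\setminus L$. A complete run adds this node to $L$. Hence at most $\tau-1$ complete runs precede any run, which proves item 1.

The completion queries go to distinct nodes of $\partial C$, at most $r-2$ per complete run. Together with $B\ge0$, this proves item 2.

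Consider the last incomplete run, if there is one, and let $e$ be its hyperedge. Its test fails, so at that moment

$$\#\text{search queries}<\#\text{completion queries}+|e\setminus L|.$$

The right side counts distinct nodes of $\partial C$, at most $r-2$ from each of at most $\tau$ hyperedges. It is therefore at most $\sigma$. ∎

The next lemma is the witness argument of [3].

**Lemma 5.2.** With probability at least $1-\delta$, the set $L$ exposes $C$ before the $(s+1)$-st random query.

*Proof.* The first $s$ random nodes miss some component with probability at most $T(1-\beta)^s\le\delta$. Suppose they miss none. An unexposed cut hyperedge has two differently labeled nodes, and each is connected to $L$ in $G-C$. This gives a conflict path. So the next random query occurs only after all of $C$ is exposed. ∎

It remains to bound the search and completion queries.

**Lemma 5.3.** Algorithm 2 returns an index $i$ with $f(v_{i-1})=f(v_0)\ne f(v_i)$, using at most $h_i+2\log(h_i+1)+4$ queries. Moreover, $d(L,e_i)\ge\rho_i$ for the set $L$ at the start of the run.

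*Proof.* At most $2^{h+1}$ indices have $h_i=h$. Hence $\sum_i w_i\le\sum_{h\ge0}1/((h+1)(h+2))=1$, and all indices start as candidates.

The candidates always form a range $a+1,\dots,a'$ with $f(v_a)=f(v_0)\neq f(v_{a'})$. This holds initially, and each step preserves it. So the returned index has the required labels.

Every other point $z_{i'}$ is more than $w_i/2$ away from $z_i$. The number of splits is thus at most

$$\lceil\log(2/w_i)\rceil\le h_i+3+\log\big((h_i+1)(h_i+2)\big)\le h_i+4+2\log(h_i+1).$$

Finally, let $u\in L$, and note that $G-C$ is contained in $G_L$. If $f(u)\ne f(v_0)$, follow $P$ from $v_0$ to $v_{i-1}$, cross $e_i$, and continue to $u$. Since $P$ is a shortest conflict path, $i+d(u,e_i)\ge\ell$. Otherwise $f(u)\neq f(v_\ell)$, and the same argument from the other end gives $d(u,e_i)\ge i-1$. In both cases $d(u,e_i)\ge\rho_i$. ∎

For the returned index $i$, we call $\rho_i$ the *depth* of the run and $h_i$ its *height*. The height is the number of integers $j\ge0$ with $2^j\le\rho_i$. All these $j$ are less than $J$, since $\rho_i<n/2$.

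**Proof of part (a).** After a complete run, its whole hyperedge lies in $L$. By Lemma 5.3, the hyperedges of the complete runs of depth at least $2^j$ are at pairwise distance at least $2^j$. There are at most $N_j$ of them. Summing over $j$, the heights of the complete runs add up to at most $\Gamma$.

There are at most $\tau$ such heights. Pad them with zeros to exactly $\tau$ terms. By Lemma 5.3 and concavity of the logarithm, the complete runs use at most

$$\Gamma+2\tau\log(1+\Gamma/\tau)+4\tau$$

search queries. By Lemma 5.1, the other search queries and the completion queries number at most $2\sigma$. Lemma 5.2 now gives (a). ∎

For part (b) we must also control the depths of incomplete runs. Let $\rho$ be a positive integer. Call a sequence $(e_i,x_i,y_i)_{i\le t}$ *$\rho$-scattered* if $x_i,y_i$ are differently labeled nodes of the hyperedge $e_i$, and

$$d(\{x_i,y_i\},e_{i'})\ge\rho\qquad\text{for all } i<i'.$$

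**Lemma 5.4.** A $\rho$-scattered sequence has length $t\le T/2+n/\rho$. If $C$ is $\kappa$-clustered, then also $t\le m+2\kappa|\partial C|/\rho$.

*Proof.* The $2t$ nodes $x_i,y_i$ are at pairwise distance at least $\rho$. So the open balls of radius $\rho/2$ around them are disjoint. At most $T$ of these nodes share their component with none of the others. Each remaining node starts a shortest path of length at least $\rho$, so its ball has at least $\rho/2$ nodes. Thus $(2t-T)\rho/2\le n$, which is the first claim.

For the second, assign $i$ to the pair $\{p,q\}$ with $x_i\in V_p$ and $y_i\in V_q$. All but at most $m$ indices $i$ have a later index $i'$ assigned to the same pair. For such an $i$, follow arcs in $C_{pq}$ from $e_i$ to $e_{i'}$. By the definition of $\Delta$, this gives a sequence of nodes of $\partial C\cap V_p$ that starts at $x_i$, ends in $e_{i'}$, and moves distance at most $\kappa$ per step.

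Along this sequence the distance from $x_i$ goes from $0$ to at least $\rho$. It therefore takes a value in $((a-1)\kappa,a\kappa]$ for each integer $a\ge0$ with $a\kappa<\rho/2$. So the ball around $x_i$ contains at least $\rho/(2\kappa)$ nodes of $\partial C$. Disjointness gives $(t-m)\rho/(2\kappa)\le|\partial C|$. ∎

**Proof of part (b).** Let $R_j$ be the number of runs of depth at least $2^j$. A run of height $h$ uses at most $3h+4$ search queries. By Lemma 5.1, the search and completion queries number at most $8b+6\sum_{j<J}R_j$.

By Lemma 5.3, the runs counted by $R_j$, each with its hyperedge and the two nodes added in step 2, form a $2^j$-scattered sequence. Hence

$$R_j\le\min\{b,\ T/2+n/2^j\}.\tag{2}$$

We claim that also

$$R_j\le m+2\eta\kappa b/2^j\qquad\text{whenever }2^j\ge\eta\kappa.\tag{3}$$

If $\eta=|\partial C|/b$, this is Lemma 5.4. Otherwise every hyperedge meets at most two components, and we argue as in [1, 3].

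Suppose that some $C_{pq}$ has both exposed and unexposed members. Then it has an arc $e\to e'$ from an exposed member to an unexposed one. Since $e\subseteq V_p\cup V_q$, the set $L$ contains differently labeled nodes in $e\cap V_p$ and $e\cap V_q$. Joining them through $e'$ gives a conflict path of length at most $\kappa$.

So a run with $\ell>\kappa$ starts when no cut component is partly exposed, and it exposes the first member of some cut component. There are at most $m$ such runs. They include every run of depth at least $\kappa$, which proves (3).

We now sum over three ranges of $j<J$.

- The scales with $2^j<2\bar\kappa$ contribute at most $b(\log\bar\kappa+2)$, by (2).
- Scales with $2\bar\kappa\le2^j<n/b$ exist only if $\bar\kappa=\eta\kappa$, and there are at most $\log(n/(b\bar\kappa))$ of them. By (3), they contribute at most $m\log(n/(b\bar\kappa))+2b$.
- There are at most $\log b$ scales with $2^j\ge n/b$. By (2), they contribute at most $\frac T2\log b+2b$.

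Finally, $T\log b\le T\log T+b$. Since $\beta\le1/T$, we have $\ln(1/(1-\beta))\le1/(T-1)$, so $s\ge(T-1)\ln T$. Thus $T\log T=O(s)$, and Lemma 5.2 gives (b). ∎

### 5.2 Proof of Proposition 3.5

Suppose an algorithm outputs a hyperedge $e$ that its queried nodes do not expose. We can relabel the unqueried nodes of $e$ so that $f$ is constant on $e$, without changing any answer. So the algorithm is not sound. A sound algorithm that outputs $C$ has therefore queried a certificate.

The set $\partial C$ is a certificate. So is any set containing two differently labeled nodes from each cut hyperedge. This bounds $\tau$.

Hyperedges at positive distance are disjoint, and a certificate has two nodes in each cut hyperedge. Hence $N_j\le\tau/2$ and $\Gamma\le\frac\tau2\log n$.

Use $N_j\le\tau/2$ on the at most $\lceil\log\kappa\rceil$ scales with $2^j<\kappa$. At most $\log(n/\kappa)$ scales remain. A family counted by $N_j$ gives a $2^j$-scattered sequence, so $N_j\le m+2\kappa|\partial C|/2^j$ by Lemma 5.4. Summing proves the last claim. ∎

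### 5.3 Proof of Proposition 3.6

Let $N=n/2-3$. Class 1 is a star with center $a$ and $N+2$ leaves. Class 2 has nodes $x,w,z,y_1,\dots,y_N$ and edges $\{x,w\}$, $\{w,z\}$ and $\{z,y_i\}$. The cut hyperedges are $e_i=\{a,x,y_i\}$ for $i\in[N]$. Then $\beta=1/2$, the set $\{a,x\}$ is a certificate, and every $N_j$ equals 1. So $\mathcal Q_1=O(\log(n/\delta))$.

Until it has seen both labels, $HS^2$ queries nodes in uniformly random order. It queries $x$ in this period only if $x$ precedes all of class 1 or all the rest of class 2. This has probability at most $4/n$, and the same holds for $w$. Assume that neither is queried in this period.

Suppose that $x$, $w$ and some $y_i$ are still unlabeled. Then $e_i$ is unexposed, so $HS^2$ next queries an interior node of a shortest conflict path. Read from its class 1 end, this path visits $a$ before any node of class 2, and then continues as a shortest path from $a$ in $G_L$.

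In $G_L$, the node $x$ is at distance 1 from $a$, and $w,z$ are at distance 2. Every neighbor of $x$ other than $w$ is at distance at most 1 from $a$. So a shortest path from $a$ can continue from $x$ only to $w$, and it cannot continue from $w$. As the conflict path ends in $L$, it avoids both nodes.

Hence $x$ stays unlabeled until all $N$ nodes $y_i$ have been queried. Until then some $e_i$ is unexposed. ∎

### 5.4 Proof of Theorem 3.7

In each family below, distinct labelings have distinct cut sets. By averaging, we may fix the randomness of the algorithm so that it succeeds on at least half of the family. Each of these labelings then produces a different sequence of answers.

#### 5.4.1 The factor $r$

Let $N=r-1$. The nodes are $a,a'$ and $x_{ci},y_{ci}$ for $c\in[t]$, $i\in[N]$. The hyperedges are

$$E_{ci}=\{a,x_{ci}\}\cup\{y_{cj}:j\ne i\},\qquad E'_{ci}=\{a',y_{ci}\}\cup\{x_{cj}:j\ne i\}.$$

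For $(i_1,\dots,i_t)\in[N]^t$, give label 1 to $\bigcup_cE_{ci_c}$ and label 2 to its complement $\bigcup_cE'_{ci_c}$. These two sets are connected and have equal size.

Exactly the hyperedges with $i\neq i_c$ are cut, and they are exposed by the $2t+2$ nodes $a,a',x_{ci_c},y_{ci_c}$. Each hyperedge contains $a$ or $a'$, so $N_j\le2$ and $\Gamma\le2\log n=O(\log(rt))$.

A query to $x_{ci}$ or $y_{ci}$ reveals exactly whether $i=i_c$. Discard queries whose answers are already determined. Then at most $t$ answers are "yes". If $Q$ is the larger of $t$ and the budget, the number of answer sequences is at most $\sum_{i\le t}\binom Qi\le(3Q/t)^t$. This must be at least $N^t/2$, so $Q\ge tN/6$. Since $N>6$, we have $Q>t$, and $Q$ is the budget. ∎

#### 5.4.2 The coefficient of $\Gamma$

We use the standard construction with parallel paths. Join two hubs by $t\ge2$ internally disjoint paths of length $2^t$, and attach $t2^t$ leaves to each hub. Choose one edge on each path to be cut, and label the two sides 1 and 2.

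Then $n\le3t2^t$, $\beta\ge1/3$, $\sigma=0$, $\tau\le2t$ and $\Gamma\le t\log n\le t^2+t\log(3t)$. Thus $\mathcal Q_1\le t^2+O(t\log t)$. There are $2^{t^2}$ labelings and the answers are binary, so $t^2-1$ queries are needed. ∎

#### 5.4.3 A counterexample to (1)

**Construction.** Let $D\ge4$ be an integer and let $g=D^3$. A *type* is a point $\theta$ of the grid $[g]^2$. Each type has a left hub and a right hub, joined by $g^3$ internally disjoint paths of $D$ ordinary edges, called *strands*. Divide the strands into $g^3$ *blocks*, each with one strand of every type.

The $2g^2$ hubs have fixed, distinct labels. A labeling chooses one edge on each strand, other than the first and the last. The nodes on either side of that edge take the label of the hub on their side.

In a given block, write $x^\theta_0,\dots,x^\theta_D$ for the strand of type $\theta$. For each pair $0\le u<v\le D$, add two kinds of hyperedges to the block.

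- Call $\phi:[g]^2\to\{u,v\}$ a *pattern* if $\phi^{-1}(u)$ is empty, a row, a column or the whole grid. For each pattern and each $0\le i\le D$, add
$$X(\phi,i)=\{x^\theta_w:\ \theta\in[g]^2,\ |w-\phi(\theta)|\le i\}.$$
- Let $\Lambda$ range over the rows if $u+v$ is even, and over the columns if $u+v$ is odd. Add
$$Y(u,v,\Lambda)=\{x^\theta_u,x^\theta_v:\ \theta\in\Lambda\}.$$

Equal sets are identified. Note that any prescribed values in $\{u,v\}$ on two distinct types extend to a pattern.

**Parameters.** Every added hyperedge meets at least two types, so it is cut. The components are therefore the $2g^2$ label classes. Each block has $O(gD^3)=O(g^2)$ added hyperedges and $g^2$ cut strand edges. Consequently

$$b=\Theta(g^5),\qquad |\partial C|=n=\Theta(g^5D),\qquad m\le2g^4,\qquad \eta=\Theta(D).$$

Each component has at least $g^3$ nodes, so $1/\beta=O(g^2D)$. With $\kappa=3$, formula (1) gives $\mathcal Q^*=O(g^5)=O(b)$.

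On the other hand, there are $(D-2)^{g^5}$ labelings, and each node has at most two possible labels. So at least $g^5\log(D-2)-1$ queries are needed. This is $\Omega(b\log n)$, because $n=\Theta(D^{16})$.

**Clusteredness.** It remains to prove that every labeling in the family is 3-clustered. Write $A\Rightarrow A'$ if every node of $A$ whose component meets $A'$ is within distance 1 of $A'$. For two members of a cut component, this implies $\Delta(A,A')\le3$. We use three facts.

1. If $A\subseteq A'$, then $A\Rightarrow A'$.
2. $X(\phi,i+1)\Rightarrow X(\phi,i)$. Indeed, a removed node is joined by a strand edge to the remaining interval of its strand. If this edge is uncut, the distance is 1. If it is cut, the whole remaining interval lies on its other side, so $X(\phi,i)$ misses the component of the removed node.
3. $X(\phi,0)\Rightarrow Y(u,v,\Lambda)$ if $\phi$ takes values in $\{u,v\}$. Indeed, the nodes of $X(\phi,0)$ with type in $\Lambda$ lie in $Y(u,v,\Lambda)$, and the components of the other nodes miss it.

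Fix a cut component $C_{pq}$ and a block. Let $F=X(\phi,D)$ be the set of all nodes of the block. It contains all hubs, so $F\in C_{pq}$. By fact 1, every member of $C_{pq}$ from this block has an arc to $F$.

We show that $F$ reaches each of these members inside $C_{pq}$, and that one of them consists only of hubs. That member is contained in the set $F$ of every block, so strong connectivity follows.

A member $X(\phi,i)$ is reached through $X(\phi,D),X(\phi,D-1),\dots$ by fact 2. These sets contain $X(\phi,i)$, so they lie in $C_{pq}$. For the other members there are two cases.

*Case 1: $V_p$ and $V_q$ have different types.* No strand edge lies in $C_{pq}$. If $Y(u,v,\Lambda)\in C_{pq}$, choose one of its nodes in $V_p$ and one in $V_q$. Some pattern $\phi$ with values in $\{u,v\}$ has both nodes in $X(\phi,0)$. Then $X(\phi,0)\in C_{pq}$, and fact 3 applies. Likewise, a pattern with values in $\{0,D\}$ that selects the hubs of $V_p$ and $V_q$ gives a member consisting only of hubs.

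*Case 2: $V_p$ and $V_q$ have the same type $\theta$.* The only strand edge of the block in $C_{pq}$ is the cut edge $e=\{x^\theta_a,x^\theta_{a+1}\}$. For the constant pattern $\phi\equiv a$, we have $X(\phi,1)\in C_{pq}$ and $X(\phi,1)\Rightarrow e$.

The hyperedge $Y(u,v,\Lambda)$ lies in $C_{pq}$ exactly when $u\le a<v$ and $\theta\in\Lambda$. Then $\Lambda$ is determined by $u,v$, and we call this hyperedge $Y_{u,v}$. Fact 1 gives $e\Rightarrow Y_{a,a+1}$.

Decreasing $u$ or increasing $v$ by one switches between the row and the column through $\theta$. These share only the type $\theta$, and the node of that type which moves does so along an uncut edge. Hence $Y_{u,v}\Rightarrow Y_{u-1,v}$ and $Y_{u,v}\Rightarrow Y_{u,v+1}$ whenever the indices are in range. So every $Y_{u,v}$ is reached, including $Y_{0,D}$, which consists only of hubs. ∎

### 5.5 Proofs of Theorem 3.8 and Corollary 3.9

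Each pair of search queries either ends a run or gives the predictor a mistake. So there are at most $2b+2M$ search queries, and at most $2\tau+2M$ of them occur in complete runs. By Lemma 5.1, the search and completion queries number at most

$$\min\{4b+4M,\ 2\sigma+2\tau+2M\}\le4\min\{b,r\tau\}+4M.$$

Lemma 5.2 gives the query bound.

For the second claim we use weighted halving (cf. [15]). At each node, guess the label of largest $\pi$-weight among the labelings consistent with the examples received. A mistake at least halves the weight of the consistent labelings. This weight starts at 1 and never falls below $\pi(f)$, which proves Theorem 3.8.

For the upper bound in Corollary 3.9, take $\pi$ uniform on $\mathcal H$ and note that $s\le\lceil\beta_0^{-1}\ln(2/\beta_0)\rceil$.

For the lower bound, let $Q$ be a sufficient budget. Proposition 3.5 gives $Q\ge\max_f\tau(f)\ge2$. Fix the randomness so that the algorithm succeeds on at least half of $\mathcal H$. It then has at most $k^Q$ outputs. Each cut set belongs to at most $k^{1/\beta_0}$ members of $\mathcal H$, since $T\le1/\beta_0$. Hence $Q\ge\log_k(|\mathcal H|/2)-1/\beta_0$. The two lower bounds together give the claim. ∎

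### 5.6 Proof of Corollary 4.1

Each search query costs one comparison. By the proof of Theorem 3.4(a), there are at most $\sigma+4\tau+4\Gamma$ of them.

We classify the random nodes, the nodes queried in step 3, and the node $v_i$ of each run, with at most $k$ comparisons each. The node $v_{i-1}$ is already known to agree with $v_0$.

A conflict path has length at least 2, so every run makes a search query. By Lemma 5.1 there are therefore at most $\sigma+\tau$ runs. So at most $s+2\sigma+\tau$ nodes are classified, which gives the first bound.

For the second, charge the classification of $v_i$ to a search query of its run. Each query of $HCS$-point then accounts for at most $k+1$ comparisons, and Theorem 3.4(b) applies. ∎
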